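# Submodular Dispatching with Delivery Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Motivated by delivery services that promise to serve every order within a fixed time of its arrival, we study submodular dispatching under the maximum flow time objective. Orders arrive over time and leave in batches, and batch durations are given by a value oracle for a monotone submodular function. For a single vehicle we give a polynomial-time 5-approximation, and prove that no algorithm with polynomially many queries achieves a constant factor below 9/2. The algorithm rests on *lossless batching*: if orders may wait a constant factor longer, the optimal total dispatch time can be matched exactly. We determine this factor. It is 2 for polynomial-time algorithms unless P = NP, and 4 for deterministic online algorithms. For $m$ identical vehicles, we show that the optimal competitive ratio for maximum flow time is $\Theta(m)$. The upper bound is attained in polynomial time, and the lower bound allows randomization and unlimited computation. None of our algorithms uses speed augmentation.

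## 1 Introduction

Same-day delivery systems, warehouses and batch production lines face a common decision. Work arrives throughout the day, and serving several orders together takes less time than serving them separately, but a batch cannot start until its last order arrives. Erazo and Toriello (2022) capture this trade-off in the submodular dispatching problem (SMD). Their objective is the makespan, which they interpret as a delivery guarantee: the hour by which every customer has been served.

A service that operates continuously makes a different promise, namely that each order is served within $F$ time units *of its own arrival*. The smallest feasible $F$ is the optimal maximum flow time, and it is far more sensitive than the makespan. A single dispatch at the end of the day is within a factor of two of the optimal makespan. In contrast, if the optimal schedule keeps the vehicle busy, a method that wastes even one percent of its time builds a backlog that grows with the horizon.

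A constant-factor guarantee therefore requires batches whose total duration is essentially no larger than that of the optimal batches. Finding the optimal batches is NP-hard, and an online dispatcher does not even know the future orders. What the dispatcher can do is wait longer. We ask how much additional waiting eliminates the loss, and what delivery guarantee results. Our main contributions are as follows; the dispatch time function is monotone and submodular unless stated otherwise.

1. We give a polynomial-time 5-approximation for maximum flow time with one vehicle. We prove that any constant factor below 9/2 requires $2^{\Omega(\sqrt n)}$ value queries for $n$ orders, even with randomization.

2. We determine the waiting needed to match the least total dispatch time achievable when orders wait at most $w$. Offline, $2w$ suffices in polynomial time, and any smaller constant factor is NP-hard. Online, a rule that Guo et al. (2021) designed for trees needs $4w$, and we prove that no deterministic rule achieves a smaller factor.

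3. We show that the optimal competitive ratio with $m$ identical vehicles lies between $m/16$ and $14m+4$. The known constant ratio for arbitrary fleets on trees therefore does not extend to submodular functions.

4. We show that two simplifications useful for the makespan fail here. Restricting to first-in, first-out (FIFO) batches can cost a factor $\Omega(\sqrt n)$. Weakening submodularity to fractional subadditivity raises the single-vehicle competitive ratio to $\Theta(\sqrt n)$.

Section 2 reviews related work and Section 3 states the model. Section 4 studies lossless batching. Section 5 treats offline approximation, Section 6 treats online dispatching, and Section 7 concludes. The longer lower bound proofs appear in the appendix.

## 2 Literature Review

### 2.1 Submodular Dispatching

Erazo and Toriello (2022) introduce SMD, prove it strongly NP-hard, and analyze FIFO solutions and a heuristic based on a linear relaxation. Their journal version (Erazo and Toriello, 2025) treats subadditive dispatch times, and Erazo and Toriello (2023) develop formulations and heuristics for multiple vehicles. These papers minimize the makespan; the first names deadlines and other objectives as directions for future work. Our proofs do not depend on their results.

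With several vehicles and no release times, the problem is a case of submodular load balancing, for which Svitkina and Fleischer (2011) prove strong oracle lower bounds. We use functions of their hidden-set form as one component of our 9/2 lower bound.

### 2.2 Maximum Flow Time

Constant competitive ratios for maximum flow time are known for broadcast scheduling (Chang et al., 2011) and for a single machine with family setups (Divakaran and Saks, 2011).

The closest work is by Guo et al. (2021), who study uncapacitated delivery from a depot. They give a constant-competitive algorithm on trees for any number of vehicles, and polynomial lower bounds on general metrics. Their single-vehicle analysis is stated for trees, but the inequalities it uses hold for all monotone submodular functions. Read this way, it gives flow time $8F$ when an upper bound $F$ on the optimum is known, and their doubling reduction removes that knowledge at a further factor of 8. The existence of *some* constant ratio for one vehicle is thus implicit in their paper.

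Our online rule is theirs, with intervals of varying length, and we share their method of repeating an instance so that small losses accumulate. The offline algorithm, the 9/2 lower bound, the optimality of the factors 2 and 4, and the linear lower bound for fleets are, to our knowledge, new.

### 2.3 Joint Replenishment

Minimizing total dispatch time under a common waiting limit is a submodular joint replenishment problem (Cheung et al., 2016) with time windows of equal length. For classical joint replenishment costs and equal windows, Bienkowski et al. (2015) give a 1.5-approximation. That line of work respects the windows and approximates the cost. Maximum flow time calls for the opposite compromise.

## 3 Model Formulation and Preliminaries

An instance consists of orders $N=\{1,\dots,n\}$ with release times $0=r_1\le\dots\le r_n$, a number $m$ of identical vehicles, and a monotone submodular function $f:2^N\to\mathbb R_+$ given by a value oracle. We assume $f(\emptyset)=0$ and $f(\{i\})>0$ for all $i$. We write $f(A\mid B)=f(A\cup B)-f(B)$; this quantity is subadditive in $A$ and non-increasing in $B$.

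A schedule partitions $N$ into batches and gives each batch $S$ a vehicle and a departure time $t\ge\max_{i\in S}r_i$. The batch occupies the vehicle during $[t,t+f(S))$, and each $i\in S$ has *flow time* $t+f(S)-r_i$. We minimize the maximum flow time and denote its optimal value by $F^*$.

An *online* algorithm learns of each order at its release time and may evaluate $f$ only on released orders. It is $c$-competitive if its expected maximum flow time is at most $cF^*$ on every instance.

The *width* of a batch is the difference between its latest and earliest release times. A batch's largest flow time is at least its width plus its duration. For $U\subseteq N$, define

$$C_w(U)=\min\Big\{\sum_{S\in\mathcal S}f(S):\ \mathcal S\text{ partitions }U\text{ into batches of width at most }w\Big\}.$$

A family of disjoint batches is *$w$-lossless* if each of its subfamilies $\mathcal S$ satisfies

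$$\sum_{S\in\mathcal S}f(S)\le C_w\Big(\bigcup_{S\in\mathcal S}S\Big).$$

### 3.1 Dispatch Time Functions

The model covers routing on trees, family setups, weighted coverage, and concave approximations of tour length. Several of our lower bounds use *link functions*,

$$f(S)=\Lambda|S|-\sum_{H\subseteq S}v_H, \tag{1}$$

where the sum ranges over a family of sets $H$ called *links*, with values $v_H>0$. The indicator of $H\subseteq S$ is supermodular, so (1) is submodular. It is strictly increasing if $\Lambda$ exceeds the total value of the links containing any one order. The *saving* of a partition is the total value of the links that lie inside a batch.

### 3.2 Preliminary Results

**Lemma 1.** *Let $f$ be monotone and subadditive. Suppose some optimal schedule uses only batches of width at most $w$, as is the case when $w\ge F^*$. If the release times of $U$ lie in an interval of length $T$, then $f(U)\le C_w(U)\le m(T+F^*)$.*

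*Proof.* The first inequality is subadditivity. The optimal dispatches that contain an order of $U$ all take place within one interval of length $T+F^*$. Restricting their batches to $U$ proves the second inequality. □

A FIFO solution is one whose batches consist of consecutive orders.

**Proposition 2.** *Let $m=1$. For monotone subadditive $f$, dispatching all waiting orders whenever the vehicle is free gives maximum flow time at most $2\sqrt{2n}\,F^*$. There are routing instances on a star in which every FIFO solution has maximum flow time $\Omega(\sqrt n)F^*$.*

*Proof.* Let $p_1,p_2,\dots$ be the batch durations in a busy period. Lemma 1 gives $p_1\le F^*$ and $p_{k+1}\le p_k+F^*$. If some duration equals $P$, the durations therefore sum to at least $P^2/(2F^*)$. They also sum to at most $\sum_i f(\{i\})\le nF^*$, so $P\le\sqrt{2n}\,F^*$. Every flow time is at most the sum of two durations.

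For the lower bound, take a star with $q$ leaves, each with round-trip time 1. Leaf $j$ receives orders at times $j$ and $j+3/2$. Serving each leaf once shows $F^*\le5/2$.

Consider a FIFO solution with $d$ batches. Every boundary between batches separates the two orders of some leaf, and each leaf is separated by at most three boundaries. The total duration is thus at least $q+(d-1)/3$, while the releases span $q+1/2$ time units. Hence some flow time is at least $(d-1)/3-1/2$. Some batch also lasts at least $q/d$, and the larger of these two bounds is $\Omega(\sqrt q)$. □

## 4 Lossless Batching

In this section we set the vehicles aside and consider only the formation of batches.

### 4.1 Offline Batching

**Theorem 3.** *(a) For any $w>0$, a $w$-lossless partition of $N$ into batches of width less than $2w$ can be found with one submodular function minimization.*

*(b) For every constant $c<2$, it is NP-hard to find a partition into batches of width at most $cw$ with total duration at most $C_w(N)$, even for explicitly given link functions.*

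*Proof of (a).* Let $B_k=\{i:(k-1)w\le r_i<kw\}$. Call a partition $(S_k)_{k\in\mathbb Z}$ of $N$ *admissible* if $S_k\subseteq B_k\cup B_{k+1}$ for all $k$. An order in $B_k$ must choose between $S_{k-1}$ and $S_k$, and exactly one of these has an even index. Admissible partitions therefore correspond to sets $X\subseteq N$ of orders choosing the even index. The total duration is

$$\Phi(X)=\sum_{k\text{ even}}f\big((B_k\cup B_{k+1})\cap X\big)+\sum_{k\text{ odd}}f\big((B_k\cup B_{k+1})\setminus X\big). \tag{2}$$

Restriction and complementation preserve submodularity, and at most $2n$ terms are non-zero. Thus $\Phi$ is submodular and can be minimized in polynomial time (Schrijver, 2003). Let $(S_k)$ be the resulting partition.

Fix an index set $J$ and let $U=\bigcup_{k\in J}S_k$. Take a partition attaining $C_w(U)$. Each of its batches lies in some $B_k\cup B_{k+1}$; assign it to one such $k$, and let $U_k$ be the union of the batches assigned to $k$. The sets $(S_k\setminus U)\cup U_k$ form an admissible partition. By subadditivity, its total duration is at most $\sum_{k\notin J}f(S_k)+C_w(U)$. The optimality of $(S_k)$ gives $\sum_{k\in J}f(S_k)\le C_w(U)$. □

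The complementation in (2) is the familiar device that turns bipartite vertex cover into a minimum cut problem. Part (b) is proved in Appendix A.1.

### 4.2 Online Batching

An *online batching rule* may at any time close a batch of released, unassigned orders. We use the following form of the rule of Guo et al. (2021).

Let $N(a,b]$ denote the orders released in $(a,b]$. Take numbers $0<g_0\le g_1\le\cdots$ and times $t_0=0$, $t_k\ge t_{k-1}+2g_k$. For $k\ge1$, define

$$M_k=N(t_{k-1}-g_{k-1},\,t_k-2g_k],\qquad A_k=N(t_k-2g_k,\,t_k-g_k],\qquad Y_k=N(t_k-g_k,\,t_k].$$

The sets $M_1,A_1,M_2,A_2,\dots$ partition $N$, and $Y_k\subseteq M_{k+1}$. Set $R_0=\emptyset$. At time $t_k$, compute

$$L_k\in\arg\min_{L\subseteq A_k}\big\{f(L\mid M_k)+f(A_k\setminus L\mid Y_k)\big\},\qquad R_k=A_k\setminus L_k, \tag{3}$$

and close the batch $S_k=R_{k-1}\cup M_k\cup L_k$. Problem (3) is a submodular minimization over released orders.

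**Lemma 4.** *If $g_s\ge w$ and the interval defining $M_s$ has length at least $w$, then the family $(S_k)_{k\ge s}$ is $w$-lossless.*

*Proof.* Fix a set $J$ of indices at least $s$, let $U=\bigcup_{k\in J}S_k$, and take a partition attaining $C_w(U)$. The intervals defining $M_s,A_s,M_{s+1},\dots$ all have length at least $w$. Each batch $B$ of the partition therefore lies in two consecutive sets of the sequence $A_{s-1},M_s,A_s,\dots$, where $A_0=\emptyset$. Write $B=B^M\cup B^A$ accordingly, so that

$$f(B)=f(B^M)+f(B^A\mid B^M).$$

The terms $f(B^M)$ sum to at least $\sum_{k\in J}f(M_k)$. Let $E_k$ be the sum of the terms $f(B^A\mid B^M)$ over the batches meeting $A_k$. There are three relevant cases.

1. If $k\in J$ and $k+1\notin J$, then $A_k\cap U=L_k$, and each of these batches has $B^M\subseteq M_k$. Hence $E_k\ge f(L_k\mid M_k)$.

2. If $k\notin J$ and $k+1\in J$, then similarly $E_k\ge f(R_k\mid M_{k+1})$.

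3. If $k,k+1\in J$, then $A_k\subseteq U$. Let $L$ consist of the orders of $A_k$ whose batch meets $M_k$. Every other batch meeting $A_k$ has $B^M\subseteq Y_k$, because $g_k\ge w$. By (3) and $Y_k\subseteq M_{k+1}$,
$$E_k\ge f(L\mid M_k)+f(A_k\setminus L\mid Y_k)\ge f(L_k\mid M_k)+f(R_k\mid M_{k+1}).$$

Summing these bounds gives

$$C_w(U)\ge\sum_{k\in J}\big[f(M_k)+f(R_{k-1}\mid M_k)+f(L_k\mid M_k)\big]\ge\sum_{k\in J}f(S_k).\qquad\square$$

**Theorem 5.** *(a) Given $w>0$, a polynomial-time online rule produces a $w$-lossless partition and assigns every order within $4w$ of its release.*

*(b) Let $c<4$. Every deterministic online rule that assigns each order within $cw$ of its release has total duration greater than $C_w(N)$ on some instance.*

Part (a) is Lemma 4 with $g_k=w$ and $t_k=2kw$, since all orders of $S_k$ are then released after $t_k-4w$. Part (b), proved in Appendix A.2, shows that this rule is optimal among deterministic rules, regardless of their running time.

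## 5 Single-Vehicle Approximability

A lossless partition bounds the work in every run of consecutive batches, and hence the backlog. Algorithm 1 exploits this.

**Algorithm 1** (offline dispatching with one vehicle)

1. Let $W$ contain $f(\{1\})$ and all positive differences $r_j-r_i$.
2. For each $w\in W$, minimize (2). Dispatch the non-empty batches $S_k$ in increasing order of $k$, each as soon as the vehicle is free and time $(k+1)w$ has been reached.
3. Return the best of these schedules.

**Theorem 6.** *For $m=1$, Algorithm 1 is a 5-approximation for maximum flow time. It performs $O(n^2)$ submodular function minimizations.*

*Proof.* Let $w$ be the larger of $f(\{1\})$ and the largest batch width in an optimal schedule. Then $w\in W$ and $w\le F^*$, and Lemma 1 applies. In the schedule for this $w$, batch $S_j$ finishes at time $(i+1)w+\sum_{k=i}^jf(S_k)$ for some $i\le j$.

The orders of $S_i,\dots,S_j$ are released in $[(i-1)w,(j+1)w)$. Theorem 3(a) and Lemma 1 give

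$$\sum_{k=i}^jf(S_k)\le(j-i+2)w+F^*.$$

Thus $S_j$ finishes by $(j+3)w+F^*$. Its orders are released no earlier than $(j-1)w$, so their flow times are at most $4w+F^*\le5F^*$. □

The next result shows that this guarantee cannot be improved by more than ten percent.

**Theorem 7.** *Let $m=1$ and fix $\epsilon>0$. Any randomized algorithm with approximation factor $9/2-\epsilon$, in expectation or with constant probability, requires $2^{\Omega(\sqrt n)}$ value queries in the worst case.*

The proof is in Appendix B. In the instance, the optimal schedule is always busy and saves a little time by using small batches that queries cannot locate. An algorithm must match this saving or fall behind. Its only other source of savings is a long batch. Shortening that batch reduces the saving, while narrowing it splits other useful batches, and we balance the two effects so that width plus duration stays near 9/2 or above.

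## 6 Online Dispatching with Multiple Vehicles

An online dispatcher does not know $F^*$. We let the parameters of Section 4.2 grow with the observed batch durations, which avoids restarts.

**Algorithm 2** (online dispatching with $m$ vehicles)

Set $t_0=p_0=0$ and $g_0=f(\{1\})$. For $k=1,2,\dots$:

1. Set $g_k=\max\{g_{k-1},\tfrac27p_{k-1}\}$ and $t_k=t_{k-1}+\max\{2g_k,p_{k-1}\}$.
2. At time $t_k$, form $S_k$ using (3) and set $p_k=f(S_k)/m$.
3. If $S_k\ne\emptyset$, append it to a queue. Whenever a vehicle is free, it takes the first batch in the queue.

Only $O(n)$ rounds involve any order, and the others can be skipped, so the running time is polynomial.

**Theorem 8.** *Algorithm 2 is $(14m+4)$-competitive for maximum flow time.*

*Proof.* Scale time so that $F^*=1$; then $g_0\le1$. Let $T_k=t_k-t_{k-1}$, and note that $T_k\le\frac72g_k$. The orders of $S_i,\dots,S_j$ are released in $(t_{i-1}-2g_{i-1},\,t_j-g_j]$.

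We claim that $p_k\le7$ for all $k$. If $g_k\le1$, Lemma 1 gives

$$p_k\le T_k+2g_{k-1}-g_k+1\le11/2.$$

Let $s$ be the first index with $g_s>1$, if one exists. Then $T_s=p_{s-1}=\frac72g_s$, so $g_s\le11/7$. The interval defining $M_s$ has length at least $T_s-2g_s>1$. By Lemma 4, the batches from $S_s$ onward are 1-lossless.

Let $j\ge s$ and assume the claim for smaller indices, so that $g_j\le2$. Let $i$ be the largest index in $\{s,\dots,j\}$ with $i=s$ or $T_i=2g_i$. Losslessness and Lemma 1 imply

$$\sum_{k=i}^jp_k\le\sum_{k=i}^jT_k+2g_{i-1}-g_j+1.$$

Since $T_k=p_{k-1}$ for $i<k\le j$, this reduces to $p_j\le T_i+2g_{i-1}-g_j+1$. If $i=s$, the right side is at most $\frac52g_s+3<7$. Otherwise it is at most $3g_j+1\le7$. This proves the claim.

It follows that $g_k\le2$ and $T_k\le7$ for all $k$. Each order of $S_k$ has therefore waited at most $T_k+2g_{k-1}\le11$ by time $t_k$, and each batch lasts at most $7m$.

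Suppose $S_k$ departs at time $\tau'>t_k$. Let $\tau\le t_k$ be the earliest time such that all vehicles are busy throughout $[\tau,\tau')$. Just before $\tau$ the queue is empty and at most $m-1$ batches are in progress. Using $p_h\le t_{h+1}-t_h$, we get

$$m(\tau'-\tau)\le7m(m-1)+\sum_{h<k:\ t_h\ge\tau}mp_h\le7m(m-1)+m(t_k-\tau).$$

Hence $\tau'\le t_k+7(m-1)$, and every flow time is at most $11+7(m-1)+7m=14m+4$. □

Algorithm 2 never divides a batch among vehicles. On trees, Guo et al. (2021) remove the dependence on $m$ by doing so. For general submodular functions the dependence is unavoidable.

**Theorem 9.** *With $m$ vehicles, every randomized online algorithm has competitive ratio at least $m/16$, even for link functions and with unlimited computation.*

Finally, $f$ is *fractionally subadditive* if $f(S)\le\sum_{S'\subseteq S}\alpha_{S'}f(S')$ whenever the weights $\alpha\ge0$ cover each order of $S$ exactly once. Erazo and Toriello (2022) base their makespan analysis on this weaker property. It does not suffice here.

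**Proposition 10.** *For one vehicle and monotone fractionally subadditive dispatch times, the optimal competitive ratio on instances with at most $n$ orders is $\Theta(\sqrt n)$, with or without randomization.*

Both proofs are in Appendix C.

## 7 Conclusions

With monotone submodular dispatch times, a bounded increase in waiting compensates fully for limited computation and for ignorance of the future. The required factor is exactly 2 in polynomial time, unless P = NP, and exactly 4 for deterministic online rules. For maximum flow time, this yields a single-vehicle 5-approximation and a competitive ratio of the optimal order $\Theta(m)$.

We have not determined the exact single-vehicle approximation threshold, which lies between 9/2 and 5. We also do not know whether randomized online rules can be lossless in expectation with a factor below 4. A third question is which submodular functions, besides routing times on trees, admit a competitive ratio independent of the fleet size.

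## References

M. Bienkowski, J. Byrka, M. Chrobak, N. Dobbs, T. Nowicki, M. Sviridenko, G. Świrszcz, and N. E. Young. Approximation algorithms for the joint replenishment problem with deadlines. *Journal of Scheduling*, 18, 2015.

J. Chang, T. Erlebach, R. Gailis, and S. Khuller. Broadcast scheduling: Algorithms and complexity. *ACM Transactions on Algorithms*, 7(4), 2011.

M. Cheung, A. N. Elmachtoub, R. Levi, and D. B. Shmoys. The submodular joint replenishment problem. *Mathematical Programming*, 158, 2016.

S. Divakaran and M. Saks. An online algorithm for a problem in scheduling with set-ups and release times. *Algorithmica*, 60, 2011.

I. Erazo and A. Toriello. Submodular dispatching. Preprint, Georgia Institute of Technology, October 2022.

I. Erazo and A. Toriello. Submodular dispatching with multiple vehicles. Preprint, 2023. Published in *INFORMS Journal on Computing*, doi:10.1287/ijoc.2024.0886.

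I. Erazo and A. Toriello. Optimizing the trade-off between batching and waiting: Subadditive dispatching. *Operations Research*, 2025. doi:10.1287/opre.2022.0327.

X. Guo, S. Li, K. Luo, and Y. Zhang. Online food delivery to minimize maximum flow time. arXiv:2110.15772, 2021.

S. Poljak. A note on stable sets and colorings of graphs. *Commentationes Mathematicae Universitatis Carolinae*, 15, 1974.

A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40(6), 2011.

## A Proofs from Section 4

### A.1 Hardness Below Factor Two

*Proof of Theorem 3(b).* Let $w=1$, and choose an integer $q\ge1$ with $1+q/(q+1)>c$. We reduce from maximum independent set. Replace every edge of the input graph by a path with $2q+1$ edges. Subdividing an edge twice raises the independence number by one (Poljak, 1974), so it suffices to compute the independence number $\alpha$ of the new graph.

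Give every original vertex position $\pi(v)=0$. Along each new path, let the position increase $q$ times by 1 and then decrease $q+1$ times by $q/(q+1)$. The positions of adjacent vertices then differ by an amount in $[q/(q+1),1]$.

For each vertex $v$, create two orders released at $\pi(v)$ and $\pi(v)+1$. For each edge $uv$, create one order released at $\max\{\pi(u),\pi(v)\}$. The link $H_v$ consists of the two orders of $v$ and the orders of its incident edges. It has width 1, and we give it value 1. We use (1) with $\Lambda=3$.

An independent set gives disjoint links, so $C_1(N)\le3n-\alpha$. If $u$ and $v$ are adjacent, then $H_u$ and $H_v$ intersect, and their union has width greater than $c$. In a partition of width at most $c$, the links lying inside batches therefore correspond to an independent set. If the total duration is at most $C_1(N)$, this set has size $\alpha$. □

### A.2 Impossibility Below Factor Four

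*Proof of Theorem 5(b).* Let $w=1$ and choose $a\in(0,1)$ with $4a>c$. We describe an adaptive adversary that uses link functions; since the rule is deterministic, it yields a fixed instance. The number of orders and the link values are bounded in terms of $a$, so $\Lambda$ can be fixed in advance. The adversary wins if some partition of width at most 1 saves more than the rule does.

Suppose the rule assigns an order $e$ before time $r_e+1$. The adversary then releases one last order at time $r_e+1$, joined to $e$ by a link worth more than all other links together, and wins. We assume from now on that this never happens.

**Tracks.** A *track* is a sequence of orders $o_0,o_1,\dots$ whose consecutive release times differ by amounts in $[a,1]$. The orders carry labels $x_0=0$ and $x_j>0$ for $j\ge1$. Each set $\{o_{j-1},o_j\}$ is a link of value $x_{j-1}+x_j$. Pairing the orders of a finite track backward from its end saves the sum of its labels.

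*Checkpoint $j$* is the moment just before $o_{j+1}$ is due. The adversary may stop the track at any checkpoint. A link is *broken* once a closed batch contains some but not all of its orders. At checkpoint $j\ge3$, order $o_{j-3}$ has been assigned, because $4a>c$, while $o_j$ has not. Hence:

> (∗) At checkpoint $j\ge3$, one of the three links along $o_{j-3},\dots,o_j$ is broken.

The broken links thus cut the track into *segments* of at most three orders. Give a singleton a *score* equal to minus its label, a pair a score of zero, and a triple a score equal to its middle label. The total score is the value of the unbroken links minus the sum of the labels, and further breaks only lower it. The *balance* is the total score, omitting the last segment if that segment is a triple.

*Claim 1. From any checkpoint, the adversary can end the track with total score at most the current balance.*

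If the last segment is not a triple, stop. Otherwise it is $(o_{j-2},o_{j-1},o_j)$. Release $o_{j+1}$ with label $x_{j-1}$. By (∗), these four orders are divided at the next checkpoint. Their scores sum to at most zero, and we stop, unless they form a singleton followed by a triple.

In that case release $o_{j+2}$ with label $x_j$. The last four labels are now $x_{j-1},x_j,x_{j-1},x_j$, and every division of these four orders has score at most zero. Stop at the next checkpoint. This proves Claim 1.

Call a track *regular* if all its segments are pairs, except possibly the singleton $\{o_0\}$ and a final triple. A regular track has balance zero.

*Claim 2. Suppose $x_i>x_{i-2}$ for $3\le i\le j$, and the track was regular at all checkpoints before $j$. Then at checkpoint $j$ it is regular or has negative balance.*

If there is no non-final triple, every term of the balance is at most zero, and all terms vanish only if the track is regular. Suppose a non-final triple ends at $o_i$. By (∗), its boundary links were broken by checkpoint $i+1$, so the track was not regular then. Hence $i+1=j$, and $o_j$ is a singleton. These two segments have total score $x_{j-2}-x_j<0$, and no other term is positive. This proves Claim 2.

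A regular track at checkpoint 3 has segments $\{o_0\},\{o_1,o_2,o_3\}$ or $\{o_0,o_1\},\{o_2,o_3\}$. As long as it stays regular, this choice determines the parity of the checkpoints at which its last segment is a pair.

**The strategy.** Fix an integer $T\ge5$ with $(T-4)/(T-3)\ge a$. Start two tracks with releases at times $0,1,2,3,4$. In each track, cover the interval $[4,T]$ by either $T-4$ or $T-3$ equal gaps, and use unit gaps afterward. The adversary makes this choice after checkpoint 3, so it can arrange the following whenever the tracks stay regular.

- Just before time $T+2$, the last segment of track 1 is a pair $y_0,y_1$, released at $T$ and $T+1$.
- Just before time $T+3$, the last segment of track 2 is a pair $z_0,z_1$, released at $T+1$ and $T+2$.

Let $K=2T$. Use labels $x_j=j$ on track 1 and $x_j=Kj$ on track 2, except that $y_0$ and $z_0$ receive label $K^2$. The label condition of Claim 2 holds up to $y_1$ and $z_1$. Writing $x(\cdot)$ for an order's label, we have $x(y_1)<K$ and $x(z_1)<K^2$. In each case below, $X$ denotes the sum of all labels in the final instance.

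If either track has negative balance at a checkpoint before time $T+2$, take the first such checkpoint and end that track by Claim 1. The other track has balance at most zero at its current or next checkpoint, by Claim 2; end it there in the same way. The rule saves less than $X$, and backward pairing saves $X$.

Otherwise, stop track 1 at $y_1$, with total score zero. Release $z_1$, but enlarge its link with $z_0$ to $\{y_1,z_0,z_1\}$, keeping the same value. This link has width 1, and we count it as part of track 2. Property (∗) and both claims remain valid. Consider the checkpoint just before $T+3$.

1. *Track 2 has negative balance.* The balance is then at most $-K$. End the track by Claim 1, so that the rule saves at most $X-K$. Now pair track 2 backward, adding $y_1$ to $\{z_0,z_1\}$ if that pair occurs, and pair track 1 backward without $y_1$. This saves at least $X-x(y_1)>X-K$.

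2. *Track 2 is regular.* Release a final order $z_2$ at time $T+3$, with label $K^2$. Backward pairing of both tracks saves $X$. The new link and the links unbroken at the tracks' last checkpoints have total value $X+x(z_1)$. The rule assigns $y_0$ before $T+4$ and assigns $z_2$ no earlier than $T+4$. It therefore loses one of the links $\{y_0,y_1\}$, $\{y_1,z_0,z_1\}$, $\{z_1,z_2\}$. Each is worth more than $K^2>x(z_1)$, so the rule saves less than $X$.

The adversary wins in every case. □

## B Proofs from Section 5

*Proof of Theorem 7.* Fix an integer $k\ge20$ and set $d=k^2$. Let $b$ be a large multiple of $d^2$, and let $q=bd$.

**A hidden set.** Let $I=\{1,\dots,b\}\times\mathbb Z_d$. For $i\in I$ and an integer $j$, write $i+j$ for the result of adding $j$ to the second coordinate. Let $Z\subseteq I$ contain one uniformly random element of each of the $b$ copies of $\mathbb Z_d$, chosen independently. With $\alpha=q-b$ and $\beta=b-(d-2)b/d^2$, define for $X\subseteq I$

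$$\varphi_0(X)=(d-1)\max\{0,|X|-\alpha\},\qquad\varphi_Z(X)=(d-1)\max\{0,\ |X|-\alpha,\ |X\cap Z|-\beta\}.$$

The second maximum equals $|X|$ minus the rank of $X$ in the matroid whose independent sets have at most $\alpha$ elements, at most $\beta$ of them in $Z$. The first has the same form for a uniform matroid. Both functions are therefore monotone and supermodular. Moreover,

$$\varphi_0(I)=\alpha,\qquad\varphi_Z(Z)\ge(1-3/d)b.$$

Fix $X$ and let $Y=I\setminus X$. If $\varphi_Z(X)\ne\varphi_0(X)$, then $b-\beta-|Y\cap Z|>\max\{0,b-|Y|\}$. This forces $|Y|>\beta>b-b/d$ and $|Y\cap Z|<(d-2)b/d^2$. For such $Y$, the variable $|Y\cap Z|$ is a sum of $b$ independent indicators with mean $|Y|/d>(d-1)b/d^2$. Hoeffding's inequality gives

$$\Pr[\varphi_Z(X)\ne\varphi_0(X)]\le e^{-2b/d^4}. \tag{4}$$

**One block.** The variables $s,t,u$ below range over multiples of $1/k$, with $s\in[0,2]$, $t\in[-1,2]$ and $u\in[0,1]$. We allow negative release times, which a translation removes.

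- For each $s$ and $i\in I$, there is a *heavy* order $h(s,i)$ released at $s$. Its size is $1/(kq)$ if $s\ne1$ and $(k+1)/(kq)$ if $s=1$.
- For each $t$ and $i\in I$, there is a set $K(t,i)$ of *light* orders, called a *tie*. It contains two orders released at $t$ and $t+1$. For each $u$ with $|u-t|\le1$, it also contains an order $c(t,u,i)$ released at $\max\{t,u\}$. Every light order has size $\lambda=1/(4k^3q)$.
- For each $u$ and $i\in I$, the *group* $G(u,i)$ consists of all orders $c(t,u,i)$ and the heavy orders $h(s,i+ku)$ with $u\le s\le u+1$.

Ties are disjoint, and $K(t,i)$ is released within $[t,t+1]$. For fixed $u$, the groups $G(u,i)$ are disjoint and are released within $[u,u+1]$. There are at most $(3k+1)(k+3)q\le4k^2q$ light orders, so their total size is at most $1/k$.

Set $a_0=a_1=2+k/2$, and $a_u=2$ for $0<u<1$; then $\sum_ua_u=3k+2$. For $\varphi\in\{\varphi_0,\varphi_Z\}$, let

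$$\psi(S)=\big|\{(t,i):K(t,i)\subseteq S\}\big|+\sum_ua_u\,\varphi\big(\{i:G(u,i)\subseteq S\}\big),$$

$$f(S)=\operatorname{size}(S)-\delta\psi(S),\qquad\delta=\lambda/(4kd).$$

The map $S\mapsto\{i:G(u,i)\subseteq S\}$ is monotone and preserves intersections, so $\psi$ is supermodular. Adding one order raises $\psi$ by at most $1+(3k+2)(d-1)<4kd$. Hence $f$ is monotone and submodular. Denote its two versions by $f_0$ and $f_Z$. The *saving* of a partition of the block is the sum of $\psi$ over its batches.

**A good schedule for $f_Z$.** Suppose first that the heavy orders are processed singly in release order, starting at time 0. They fill $[0,3+1/k]$, and each starts between 0 and $1+1/k$ time units after its release. Call these start times *nominal*. We use the following batches.

1. For each $u$, the set $\bigcup_{i\in Z}G(u,i)$, with nominal time $u+1$. These sets are disjoint because the translates $Z+ku$ are disjoint.
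2. For each $t$, all remaining orders of the ties $K(t,\cdot)$, with nominal time $t+1$.
3. Every remaining heavy order, on its own.

Every order's batch has a nominal time between 0 and $1+1/k$ after the order's release. The saving is at least

$$(3k+1)(q-b)+(3k+2)(1-3/d)b\ge(3k+1)q+1. \tag{5}$$

Let $P$ be the total duration of these batches, which does not depend on $Z$. Run the batches back to back from time $4/k$, in order of nominal time.

The heavy orders in batches of the first kind have total size $(k+1)(3+1/k)/d\le4/k$, so no batch starts before its nominal time. Batches of the first two kinds last at most $5/k$ in total, and a heavy order has size at most $1/k$. Each batch therefore ends within $10/k$ of its nominal time, and all flow times are at most $1+11/k$.

**Savings under $f_0$.** We claim that any partition of the block with saving above $(3k+1)q$ under $f_0$ has a batch whose width plus duration is at least $9/2-3/k$.

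Call $u$ *active* if some batch contains more than $\alpha$ of the groups $G(u,\cdot)$. There are $(3k+1)q$ ties, so some $u$ is active. The corresponding batch contains more than half of the heavy orders released at time 1. It is therefore the same batch $S$ for all active $u$. The groups of an active $u$ contribute at most $a_u\alpha$ to the saving, and the other groups contribute nothing.

Let $u_1$ and $u_2$ be the smallest and largest active values, and let $\sigma=u_2-u_1$. For each $s\in[u_1,u_2+1]$, the batch $S$ contains more than a fraction $1-1/d$ of the heavy orders released at $s$. Since $\psi$ vanishes on sets of heavy orders, monotonicity gives

$$f_0(S)\ge(1-1/d)(2+\sigma)\ge2+\sigma-1/k. \tag{6}$$

If $\sigma=1$, then $S$ has width at least 2 and the claim follows. Otherwise at most one of 0 and 1 is active, so the active weights $a_u$ sum to at most $2k\sigma+2+k/2$.

Each of the $k(2+\sigma)+1$ values $t\in[u_1-1,u_2+1]$ is within distance 1 of $u_1$ or $u_2$. Thus $S$ meets more than $\alpha$ of the ties $K(t,\cdot)$. If $S$ contains none of them entirely, all those it meets are split, and more than $\alpha$ is lost from the saving. Since the saving exceeds $(3k+1)q$, this happens for at most $2k\sigma+2+k/2$ values of $t$.

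Consequently $S$ contains a whole tie for at least $k(3/2-\sigma)-1$ values of $t$. Its width is then at least

$$1+\frac{k(3/2-\sigma)-2}{k}=\frac52-\sigma-\frac2k.$$

Adding (6) proves the claim.

**The full instance.** Take $D=9/\delta$ copies of the block, shifted by $0,P,\dots,(D-1)P$, and let $f$ be the sum of the block functions. For fixed $k$ we have $n=\Theta(b^2)$. Under $f_Z$ the good schedules fit end to end, so $F^*\le1+11/k$.

Under $f_0$, every schedule has maximum flow time at least $9/2-3/k$. If its restriction to some block saves more than $(3k+1)q$, this follows from the claim. Otherwise (5) shows that its total duration is at least $D(P+\delta)$. The releases span $(D-1)P+4$ time units, so some flow time is at least $D\delta-4=5$.

Finally, consider an algorithm that makes at most $Q$ queries. Fix its random bits and run it on $f_0$. By (4), the functions $f_0$ and $f_Z$ agree on all its queries and output batches, except with probability at most

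$$(Q+n)D(k+1)e^{-2b/d^4}.$$

This is $o(1)$ for $Q\le e^{b/d^4}$. With probability $1-o(1)$, the algorithm therefore returns the same schedule under $f_Z$, with the same flow times. Its ratio is then at least $(9/2-3/k)/(1+11/k)$. By averaging, the same conclusion holds for some fixed $Z$. Choosing $k$ large in terms of $\epsilon$ completes the proof. □

## C Proofs from Section 6

### C.1 Lower Bound for Fleets

*Proof of Theorem 9.* Let $\epsilon=1/(8m)$. We construct a random instance with $F^*\le3$ on which every deterministic algorithm has expected maximum flow time at least $3m/16$. Averaging then gives the bound for randomized algorithms.

The instance consists of $8m^2$ blocks. A block starting at time $s$ independently draws $L$ uniformly from $\{2m,2m+1\}$. For $i=0,\dots,L$, it releases *layer $i$*, an $m\times m$ array of orders, at time $s+(1-\epsilon)i$. The next block starts at $s+\ell$, where $\ell=(1-\epsilon)L+1$.

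For $i=1,\dots,L$, *level $i$* has $m$ links. If $i$ is odd, each link is the union of a row of layer $i-1$ and the same row of layer $i$. If $i$ is even, we use columns instead. Links have value $\epsilon$ on level 1 and $2\epsilon$ elsewhere. We use (1) with $\Lambda=1/m$.

An offline schedule uses the levels with the same parity as $L$. Starting at $s+1-\epsilon$, each vehicle serves one link from each such level, preceded by one row of layer 0 if $L$ is even. Its level-$i$ dispatch starts no earlier than $s+(1-\epsilon)i$ and ends at $s+2-\epsilon+(1-\epsilon)i$. Each vehicle spends exactly $\ell$ on the block, so the blocks fit end to end and $F^*\le3$.

Say that the online algorithm *guesses odd* in a block if it dispatches a batch containing a level-1 link by time $s+m$, and *guesses even* otherwise. The value of $L$ has not been revealed by that time. Each guess therefore misses the parity of $L$ with probability 1/2, independently of the earlier guesses' outcomes.

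Suppose the algorithm's maximum flow time is at most $3m/8$. Call a level *used* if one of its links lies inside a batch. Level 1 is then used exactly when the guess is odd.

Consider a maximal run of consecutive used levels, and suppose it has at least two levels. Every row of a layer meets every column, so all the links realized in the run lie in one batch $S$. Each link has $2m$ orders and each order lies in at most two links. Hence $S$ contains at most $|S|/m$ links, and

$$3m/8\ge f(S)\ge(1-2\epsilon)|S|/m\ge\tfrac34|S|/m.$$

The run thus realizes at most $m/2$ links and saves at most $\epsilon m$. It follows that every run, including a run of one level, saves at most $m$ times the value of a link on its first level.

The first levels of the runs are pairwise non-consecutive. Take one link from each level of such a set. The total value is at most $\epsilon L$. It is at most $\epsilon(L-1)$ if $L$ is even and level 1 is included, or if $L$ is odd and level 1 is excluded. A block therefore requires total duration at least $m\ell$, and at least $m\ell+\epsilon m$ after a wrong guess.

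With $E$ wrong guesses, some vehicle finishes no earlier than $\sum\ell+\epsilon E$, where the sum is over all blocks. Every order is released by time $\sum\ell$. With probability at least 1/2 we have $E\ge4m^2$, and then some flow time is at least $m/2$, contrary to our supposition. The maximum flow time thus exceeds $3m/8$ with probability at least 1/2. □

### C.2 Fractionally Subadditive Dispatch Times

*Proof of Proposition 10.* Proposition 2 gives the upper bound. For the lower bound, modify the preceding construction as follows. Use one vehicle, one order per layer and one link per level. Take $\epsilon=1/4$, draw $L$ from $\{2k,2k+1\}$, and use $9k$ blocks. The instance has $O(k^2)$ orders.

Let $f(S)=|S|-\nu(S)$, where $\nu(S)$ is the largest total value of pairwise disjoint links in $S$. Adding an order raises $\nu$ by at most 1/2, so $f$ is monotone. Given a fractional partition of $S$, the optimal matchings of its parts combine into a fractional matching on $S$. The links form paths, so the matching polytope is integral, and this fractional matching has value at most $\nu(S)$. Hence $f$ is fractionally subadditive.

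The same offline schedule shows $F^*\le3$. Fix an optimal matching for every possible batch. Say that the algorithm guesses odd if, by time $s+k$, it dispatches a batch whose matching uses the block's level-1 link, and guesses even otherwise. This guess is again made before $L$ is revealed.

Suppose all flow times are at most $k$. Within a block, the matchings of the algorithm's batches together form a matching, which includes level 1 exactly when the guess is odd. As before, each wrong guess adds at least 1/4 to the total duration. With probability at least 1/2 there are at least $9k/2$ wrong guesses, which forces a flow time of at least $9k/8$, a contradiction. The expected maximum flow time is therefore at least $k/2$, and the competitive ratio is at least $k/6=\Omega(\sqrt n)$. □
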